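# SHARP THRESHOLDS FOR RELAXING CONVEXITY IN THE MAXIMUM RULE AND APPLICATIONS IN ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far convexity can be relaxed, to a one-sided constraint on the Hessian, in the formula for the subdifferential of a maximum. We consider upper semicontinuous, uniformly locally Lipschitz families over a compact uncertainty set, in dimension $n\ge2$. Let $\varphi\ge0$ be continuous and nondecreasing. Under the constraint $\lambda_{\min}\ge-\varphi(\max\{0,\lambda_{\max}\})$, the formula holds for all such families if and only if $\int_1^\infty\varphi(t)t^{-2}dt<\infty$. If the same bound is imposed only on the diagonal entries, the formula holds for all families with smooth scenarios if and only if $\int_1^\infty\varphi(t)^{1/2}t^{-3/2}dt<\infty$. A closed conic relaxation suffices for smooth scenarios exactly when it forces convexity along $n$ independent directions, and for nonsmooth scenarios only when it is convexity itself. The same conditions decide the validity of the Fritz John rule for strictly robust counterpart problems.

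**Keywords.** Danskin's formula; Near convexity; Optimality conditions; Robust optimization; Subdifferential.

**2020 MSC.** 49J52, 90C17, 90C26, 35D40.

## 1. Introduction

In robust optimization, a decision $x$ is judged by its worst-case value $F(x)=\max_{\xi\in U}f(x,\xi)$; see [2]. Optimality conditions depend on a *maximum rule*, which expresses $\partial F(x)$ through the subdifferentials of the scenarios $f(\cdot,\xi)$ that are active at $x$.

Such rules go back to Danskin [7] for smooth data and to Valadier [16] for convex data; see [4] for recent work on convex suprema. Without convexity, one usually assumes some uniformity in $\xi$. Examples are joint semicontinuity of the subdifferentials [5], equidifferentiability and its one-sided versions [11, 12], and weak convexity with a common constant [3].

Quan, An and Tammer [14, Theorem 2.1] obtained the rule for nearly convex scenarios, and finite maxima of nearly convex functions are treated in [15]. The Lipschitz assumption of [14] makes every scenario convex near the reference point. Their near convexity hypothesis thus acts as the constraint $\nabla_x^2f\succeq0$, in a weak sense.

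Our objective is to find how far this constraint can be relaxed. We keep the other hypotheses of [14] and require $\nabla_x^2f\in\mathcal C$, in the viscosity sense. Here $\mathcal C$ is a closed set of symmetric matrices that contains $0$ and is stable under addition of the positive semidefinite cone $\mathcal P$. For three types of $\mathcal C$, we prove that the maximum rule holds for all families exactly under the following conditions.

| Type of $\mathcal C$ | Lipschitz scenarios | $C^\infty$ scenarios |
|---|---|---|
| rotation-invariant | $\int_1^\infty\varphi_{\mathcal C}(t)t^{-2}dt<\infty$ | the same condition |
| $\{B\mid B_{ii}\ge-\varphi(\lambda^+(B))\text{ for all }i\}$ | never | $\int_1^\infty\varphi(t)^{1/2}t^{-3/2}dt<\infty$ |
| a cone | $\mathcal C=\mathcal P$ | $\operatorname{span}D(\mathcal C)=\mathbb R^n$ |

In the table, $\varphi\ge0$ is continuous and nondecreasing, $\lambda^+(B):=\max\{0,\lambda_{\max}(B)\}$, and
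$$\varphi_{\mathcal C}(t):=\sup\{s\ge0\mid\operatorname{diag}(-s,t,\dots,t)\in\mathcal C\},\qquad D(\mathcal C):=\{d\mid\langle Bd,d\rangle\ge0\text{ for all }B\in\mathcal C\}.$$
Convexity and weak convexity correspond to constant $\varphi_{\mathcal C}$. The first row allows negative curvature of size $t/\log^{1+\varepsilon}t$ next to positive curvature of size $t$, and it excludes $t/\log t$.

Our sets $\mathcal C$ are Dirichlet sets in the sense of Harvey and Lawson [8]. The function $\varphi_{\mathcal C}$ and its use with radial functions come from their paper [9], where an integral of $1/\varphi_{\mathcal C}$ near zero governs the strong maximum principle. Our criteria depend on the behavior at infinity. The sufficiency statements in the last row are essentially classical; see [16] and, for separately convex functions, [1]. To our knowledge, the two integral criteria and the necessity statements in the last row are new.

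The paper is organized as follows. Section 2 proves that the conditions are sufficient, and Section 3 constructs the counterexamples. Section 4 treats strictly robust counterpart problems, and Section 5 concludes.

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $B(x;r)$ is an open ball, and $e_1,\dots,e_n$ is the standard basis. "Smooth" means $C^\infty$. The symbol $\partial$ denotes the Fréchet subdifferential. If $u$ is locally Lipschitz and directionally differentiable, then $\partial u(x)=\{p\mid\langle p,\cdot\rangle\le u'(x;\cdot)\}$.

## 2. Subdifferential of the Maximum of $\mathcal C$-Subharmonic Functions

**Definition 2.1.** A *relaxation* is a closed set $\mathcal C$ of symmetric $n\times n$ matrices with $0\in\mathcal C$ and $\mathcal C+\mathcal P\subseteq\mathcal C$. It is *rotation-invariant* if $Q\mathcal CQ^T=\mathcal C$ for all orthogonal $Q$. It is a *cone* if $t\mathcal C\subseteq\mathcal C$ for all $t>0$. Convexity of $\mathcal C$ is not required.

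For a continuous nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, the *coordinatewise relaxation* is
$$\mathcal S_\varphi:=\{B\mid B_{ii}\ge-\varphi(\lambda^+(B)),\ i=1,\dots,n\}.$$

**Definition 2.2.** (see [6, 8]) A continuous function $u$ on an open set is *$\mathcal C$-subharmonic* if $\nabla^2w(x)\in\mathcal C$ whenever $w$ is $C^2$ near $x$ and $u-w$ has a local maximum at $x$.

This is a local property. For $u\in C^2$, it means that $\nabla^2u\in\mathcal C$ everywhere. Convex functions are $\mathcal C$-subharmonic for every relaxation $\mathcal C$.

Let $\Omega\subseteq\mathbb R^n$ be open, let $U$ be a nonempty compact metric space, and let $f:\Omega\times U\to\mathbb R$. We use the following assumptions.

**(A1$_{\mathcal C}$)** Every scenario $f(\cdot,\xi)$ is $\mathcal C$-subharmonic.

**(A2)** $f$ is upper semicontinuous.

**(A3)** $f$ is locally Lipschitz in $x$, uniformly in $\xi$.

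**(A4)** $f'_x(x,\xi;d)$ exists for all $x,\xi,d$ and is upper semicontinuous in $\xi$.

The last three are those of [14]. A nearly convex function has a convex lower semicontinuous hull, so it is convex on any open ball on which it is finite and continuous. Near the reference point, the setting of [14, Theorem 2.1] is therefore the case $\mathcal C=\mathcal P$.

Put $F(x):=\max_{\xi\in U}f(x,\xi)$ and $\widehat U(x):=\{\xi\mid f(x,\xi)=F(x)\}$. We study the formulas
$$F'(x;d)=\max_{\xi\in\widehat U(x)}f'_x(x,\xi;d),\tag{2.1}$$
$$\partial F(x)=\operatorname{co}\bigcup_{\xi\in\widehat U(x)}\partial_xf(x,\xi).\tag{2.2}$$
Our positive results do not need (A4), and all our counterexamples satisfy it.

**Definition 2.3.** A unit vector $d$ is *stable* for $\mathcal C$ if, for all $L,\varepsilon>0$, there is $R_0>0$ such that
$$\frac{u(x+rd)-u(x)}r\le\frac{u(x+Rd)-u(x)}R+\varepsilon\tag{2.3}$$
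whenever $0<r<R\le R_0$ and $u$ is $L$-Lipschitz and $\mathcal C$-subharmonic on $B(x;2R)$.

Inequality (2.3) is a directional form of approximate convexity [13]. The theorem of this section follows from two lemmas.

**Lemma 2.1.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing. A unit vector $d$ is stable for $\mathcal C$ in each of the following cases:*

(a) *$\lambda_{\min}(B)\ge-\varphi(\lambda^+(B))$ for all $B\in\mathcal C$, and $\int_1^\infty\varphi(t)t^{-2}dt<\infty$;*

(b) *$\langle Bd,d\rangle\ge-\varphi(\lambda^+(B))$ for all $B\in\mathcal C$, and $\int_1^\infty\varphi(t)^{1/2}t^{-3/2}dt<\infty$.*

*Proof.* Let $u$ be as in Definition 2.3, with $R\le1$. We may assume that $x=0$ and $u(0)=0$. Use orthonormal coordinates $y=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $d=(1,0)$. Put $q:=u(Rd)/R$, $M:=3L$, and
$$K:=\{(s,z)\mid\|z\|\le s\le R\}\subset B(0;2R).$$

We will choose two positive functions on $(0,1]$, independently of $u$ and $R$. The first, $b$, is $C^2$ with $b(0+)=0$. The second, $g$, is continuous and integrable. Define
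$$N(s,z):=\sqrt{b(s)^2+\|z\|^2},\qquad w(s,z):=qs+MN(s,z)+\int_0^s\!\int_\sigma^Rg(\tau)\,d\tau\,d\sigma.$$
Where $\|z\|=s$, we have $u\le\sqrt2Ls\le qs+Ms\le w$, since $|q|\le L$. Where $s=R$, we have $u\le qR+L\|z\|\le w$. Hence $u\le w$ on the boundary of $K$.

Suppose that $\nabla^2w\notin\mathcal C$ throughout $\operatorname{int}K$. Then $u-w$ has no local maximum there, so $u\le w$ on $K$. In particular,
$$\frac{u(rd)}r\le q+M\frac{b(r)}r+\int_0^Rg(\tau)\,d\tau.\tag{2.4}$$

It remains to choose $b$ and $g$. We use the fact that a nonnegative, nonincreasing, integrable function $h$ on $(0,1]$ has a continuous integrable strict majorant, namely $1+\frac2s\int_{s/2}^sh$.

(a) Fix $\delta\in(0,1]$ with $M\delta\le\varepsilon/2$, and let $b(s):=\delta s$. The function $\varphi(M/(\delta s))$ is integrable on $(0,1]$, so we can take $g(s)>2\varphi(M/(\delta s))$.

We have $\nabla^2N\preceq I/(\delta s)$, so $\lambda^+(\nabla^2w)\le M/(\delta s)$. By homogeneity, $\nabla^2N(y)y=0$. Thus, on $\operatorname{int}K$,
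$$\langle\nabla^2w(y)y,y\rangle=-g(s)s^2\le-\tfrac12g(s)\|y\|^2.$$
It follows that $\lambda_{\min}(\nabla^2w)<-\varphi(\lambda^+(\nabla^2w))$, so $\nabla^2w\notin\mathcal C$. For small $R_0$, (2.4) gives (2.3).

(b) For $j\ge1$, put
$$\varphi_j:=1+\varphi(2^j),\qquad s_j:=(2^j\varphi_j)^{-1/2},\qquad\theta_j:=2^{-j}/s_j=\varphi_js_j=(2^{-j}\varphi_j)^{1/2}.$$
Then $s_j$ decreases to $0$. Splitting the integral in (b) into dyadic intervals shows that $\sum\theta_j<\infty$. Let $\beta(t):=2t^2/(1+t^2)$ and
$$b:=2M\sum_{j\ge1}b_j,\qquad b_j(s):=2^{-j}\beta(s/s_j).$$
The function $b$ is increasing. It is $C^2$ on $(0,\infty)$, because $\beta$, $t\beta'$ and $t^2\beta''$ are bounded. Since $b_j(s)/s\le\theta_j$, dominated convergence gives $b(s)/s\to0$ as $s\downarrow0$.

Both $|\beta''|$ and $\beta'^2/\beta=8(1+t^2)^{-3}$ are integrable. By scaling,
$$\int_0^\infty\big(|b_j''|+b_j'^2/b_j\big)\,ds=c\,\theta_j$$
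with an absolute constant $c$. The Cauchy–Schwarz inequality gives $b'^2/b\le2M\sum b_j'^2/b_j$. Hence $|b''|+b'^2/b$ is integrable.

For $s\ge s_{j+1}$, we have $b(s)\ge M2^{-j}$. Therefore $\int_{s_{j+1}}^{s_j}\varphi(M/b)\le\varphi_js_j=\theta_j$, and $\varphi(M/b)$ is integrable on $(0,1]$. We can thus take
$$g>M\big(|b''|+b'^2/b\big)+\varphi(M/b).$$
The chain rule and $N\ge b$ give
$$\nabla^2w\preceq\operatorname{diag}\Big(M\big(|b''|+b'^2/b\big)-g,\ \frac Mb,\dots,\frac Mb\Big).$$
So $\lambda^+(\nabla^2w)\le M/b$ and $\langle\nabla^2w\,d,d\rangle<-\varphi(M/b)$. Again $\nabla^2w\notin\mathcal C$, and (2.4) gives (2.3) for small $R_0$. □

The next lemma follows the classical argument for convex maxima.

**Lemma 2.2.** *Suppose that (A1$_{\mathcal C}$), (A2) and (A3) hold. Let $E$ be the set of nonnegative multiples of stable vectors. If all scenarios are differentiable, $E$ may instead be the linear span of the vectors $d$ such that both $d$ and $-d$ are stable.*

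*Then (2.1) holds for all $x\in\Omega$ and $d\in E$. If $E=\mathbb R^n$, then $F$ and all scenarios are Clarke regular, and (2.2) holds on $\Omega$.*

*Proof.* Call a sequence $(x_k,\xi_k)\to(x,\xi)$ *admissible* if $f(x_k,\xi_k)\to f(x,\xi)$. We claim that, for $d\in E$, the derivatives $f'_x(\cdot,\cdot;d)$ exist and
$$\limsup_{k\to\infty}\frac{f(x_k+r_kd,\xi_k)-f(x_k,\xi_k)}{r_k}\le f'_x(x,\xi;d)\tag{2.5}$$
for all admissible sequences and all $r_k\downarrow0$.

First, let $d$ be stable and $\varepsilon>0$. By (2.3), (A2) and (A3), the left side of (2.5) is at most
$$R^{-1}[f(x+Rd,\xi)-f(x,\xi)]+\varepsilon$$
for all small $R$. It is therefore at most the lower Dini derivative of $f(\cdot,\xi)$ at $x$ in the direction $d$. Taking constant sequences shows that the directional derivative exists, and (2.5) follows. Choosing $r_k$ small enough in (2.5), we also get
$$\limsup_{k\to\infty}f'_x(x_k,\xi_k;d)\le f'_x(x,\xi;d).\tag{2.6}$$

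Now let the scenarios be differentiable, and let $\pm d$ be stable. Then (2.6) gives
$$\langle\nabla_xf(x_k,\xi_k),d\rangle\to\langle\nabla_xf(x,\xi),d\rangle$$
along every admissible sequence. This property passes to linear combinations of such $d$. The mean value theorem then yields (2.5), because the intermediate points form an admissible sequence by (A3). The claim is proved, and (2.6) holds for all $d\in E$.

Let $d\in E$, $x_k\to x$, $r_k\downarrow0$, and $\xi_k\in\widehat U(x_k+r_kd)$. Pass to a subsequence that realizes the upper limit below and satisfies $\xi_k\to\xi$. By (A3), $f(x_k,\xi_k)\to F(x)$. By (A2), $\xi\in\widehat U(x)$, so the sequence is admissible. Since $F(x_k)\ge f(x_k,\xi_k)$, (2.5) gives
$$\limsup_{k\to\infty}\frac{F(x_k+r_kd)-F(x_k)}{r_k}\le f'_x(x,\xi;d).\tag{2.7}$$
Conversely, the derivative of any active scenario is at most the lower Dini derivative of $F$. This proves (2.1).

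If $E=\mathbb R^n$, then (2.5) and (2.7) give Clarke regularity. In particular, $f'_x(x,\xi;\cdot)$ is the support function of $\partial_xf(x,\xi)$. The union in (2.2) is bounded by (A3). It is closed by (2.6) and the compactness of $\widehat U(x)$. Its convex hull is therefore compact, and has support function $F'(x;\cdot)$ by (2.1). This proves (2.2). □

**Theorem 2.1.** *Suppose that (A1$_{\mathcal C}$), (A2), (A3) and one of the following conditions hold:*

(a) *$\mathcal C$ is rotation-invariant and $\int_1^\infty\varphi_{\mathcal C}(t)t^{-2}dt<\infty$;*

(b) *$\mathcal C=\mathcal S_\varphi$, $\int_1^\infty\varphi(t)^{1/2}t^{-3/2}dt<\infty$, and the scenarios are differentiable;*

(c) *$\operatorname{span}D(\mathcal C)=\mathbb R^n$ and the scenarios are differentiable.*

*Then (2.1) and (2.2) hold for all $x\in\Omega$ and $d\in\mathbb R^n$.*

*Without (a)–(c), formula (2.1) still holds for $d\in D(\mathcal C)$. If the scenarios are differentiable, it holds for $d\in\operatorname{span}D(\mathcal C)$.*

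*Proof.* In case (a), $\varphi_{\mathcal C}$ is nondecreasing, and it is finite because the integral converges. In a basis of eigenvectors, any $B\in\mathcal C$ satisfies
$$B\preceq\operatorname{diag}(\lambda_{\min}(B),\lambda^+(B),\dots,\lambda^+(B)).$$
Thus $\lambda_{\min}(B)\ge-\varphi_{\mathcal C}(\lambda^+(B))$, and all unit vectors are stable by Lemma 2.1(a).

In case (b), the vectors $\pm e_i$ are stable by Lemma 2.1(b). For any $\mathcal C$, the unit vectors of $D(\mathcal C)=-D(\mathcal C)$ are stable by Lemma 2.1(b) with $\varphi=0$. All assertions now follow from Lemma 2.2. □

**Example 2.1.** Let $\mathcal C:=\{B\mid\lambda_{\min}(B)\ge-\lambda^+(B)^{1/2}\}$, which satisfies (a). On $B(0;1)$, let $u(x):=3\|x\|-\frac43\|x\|^{3/2}$. At $\|x\|=r>0$, the Hessian has eigenvalues $-r^{-1/2}$ and $(3-2\sqrt r)/r\ge1/r$. No $C^2$ function touches $u$ from above at $0$. Hence $u$ is $\mathcal C$-subharmonic, although it is not weakly convex near $0$. Theorem 2.1 applies on $B(0;\frac12)$ to $f(x,\xi):=u(x-\xi)+c(\xi)$, where $\|\xi\|\le\frac12$ and $c$ is any real-valued upper semicontinuous function.

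## 3. Sharpness of the Conditions

In this section, we show that none of the conditions in Theorem 2.1 can be weakened within the three types of relaxation.

**Definition 3.1.** A unit vector $p$ is *hidden* for $\mathcal C$ if there is a continuous function $f$ on $\mathbb R^n\times\{0,1,\frac12,\frac13,\dots\}$ that has smooth scenarios, satisfies (A1$_{\mathcal C}$) and (A2)–(A4), and obeys
$$f(0,\xi)=0,\qquad\nabla_xf(0,\xi)=0,\qquad F(x)\ge\max\{0,\langle p,x\rangle\}+\|x\|^2\tag{3.1}$$
for all $\xi$ and $x$.

For such a family, $p\in\partial F(0)$, while the right side of (2.2) is $\{0\}$. Formula (2.1) fails at $0$ whenever $\langle p,d\rangle>0$.

**Lemma 3.1.** *Fix a unit vector $p$, a linear map $\Pi$ on $\mathbb R^n$, and $L>0$. Suppose that for every integer $k\ge1$ there is $\rho_k>0$ such that, for every $\sigma>0$, some smooth $v:\mathbb R^n\to\mathbb R$ satisfies:*

(i) *$v(0)=0$, $\nabla v(0)=0$, and $\nabla^2v+I\in\mathcal C$ everywhere;*

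(ii) *$\|\nabla v\|\le Lk$ everywhere, and $\|\nabla v(x)\|\le L$ unless $0<\|\Pi x\|<1$;*

(iii) *$v(x)\ge k\langle p,x\rangle-\sigma$ for $\|x\|\le\rho_k$.*

*Then $p$ is hidden.*

*Proof.* Choose $r_k\le\rho_k/k$ strictly decreasing to $0$. Let $v_k$ correspond to $\sigma=r_{k+1}^2$, and put $u_k(x):=k^{-2}v_k(kx)$. Then $u_k$ is $L$-Lipschitz and satisfies (i). For each fixed $x$, we have $\|\nabla u_k(x)\|\le L/k$ for all large $k$. Integrating along segments gives $u_k\to0$ pointwise, hence locally uniformly.

With $A:=2+1/r_1$, define
$$f(x,1/k):=u_k(x)+A\|x\|^2,\qquad f(x,0):=A\|x\|^2.$$
This function is continuous and satisfies (A1$_{\mathcal C}$) and (A2)–(A4). If $r_{k+1}\le\|x\|\le r_k$, then (iii) gives $u_k(x)\ge\langle p,x\rangle-\|x\|^2$. If $\|x\|\ge r_1$, then $f(x,0)\ge\|x\|+\|x\|^2$. Together with $F\ge f(\cdot,0)$, these bounds give (3.1). □

Let $\mu$ be the convolution of $t\mapsto\max\{1,t\}$ with an even smooth probability density supported in $[-\frac12,\frac12]$. Then $\mu$ is convex, $0\le\mu'\le1$, and $\mu(t)\ge\max\{1,t\}$, with equality outside $(\frac12,\frac32)$. For $\delta>0$, put
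$$\ell_\delta(t):=\delta\mu(t/\delta)-\delta.$$
This function is smooth, convex and nondecreasing. It vanishes for $t\le\delta/2$, equals $t-\delta$ for $t\ge3\delta/2$, and is at least $t-\delta$ everywhere.

**Lemma 3.2.** *A unit vector $p$ is hidden if, for every integer $k\ge1$, there are $\rho\in(0,1)$ and a continuous $V:\mathbb R^n\to\mathbb R$, smooth away from $0$, such that:*

(i) *$V(0)=0$ and $V(x)\ge\|x\|$ for all $x$;*

(ii) *$\nabla^2V(x)\in\mathcal C$ and $\|\nabla V(x)\|\le k+3$ for $x\ne0$, and $\|\nabla V(x)\|\le2$ for $\|x\|\ge1$;*

(iii) *on $B(0;\rho)$, the function $V$ is convex and $V\ge k\langle p,\cdot\rangle$.*

*Proof.* Let $v:=\ell_\delta\circ V$ with $\delta\le\min\{\sigma,\rho/2\}$. This function vanishes near $0$, is convex on $B(0;\rho)$, and equals $V-\delta$ for $\|x\|>3\rho/4$. Lemma 3.1 applies with $\Pi=I$ and $L=4$. □

**Theorem 3.1.** (Rotation-Invariant Relaxations) *If $\mathcal C$ is rotation-invariant and $\int_1^\infty\varphi_{\mathcal C}(t)t^{-2}dt=\infty$, then every unit vector is hidden.*

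*Proof.* The monotone function $r\mapsto\varphi_{\mathcal C}(1/r)$, which may take the value $\infty$, has infinite integral over $(0,1)$. Given $k$, we can therefore find $\rho>0$ and a smooth $\psi$, supported in $(\rho,1)$, with $0\le\psi(r)\le\varphi_{\mathcal C}(1/r)$ and $\int\psi=k$. Put
$$V(x):=\int_0^{\|x\|}\Big(1+\int_r^\infty\psi(\tau)\,d\tau\Big)dr.$$
At $\|x\|=r>0$, the radial eigenvalue of $\nabla^2V$ is $-\psi(r)$, and the other eigenvalues are at least $1/r$. Hence $\nabla^2V\in\mathcal C$. Moreover, $V(x)\ge\|x\|$, $\|\nabla V\|\le k+1$, and $\|\nabla V(x)\|=1$ for $\|x\|\ge1$. On $B(0;\rho)$, we have $V(x)=(k+1)\|x\|$. Lemma 3.2 applies. □

A radial function cannot reach the second threshold, since a coordinatewise bound on its Hessian holds in every direction. We use a sum of thin blocks along one axis instead.

**Theorem 3.2.** (Coordinatewise Relaxations) *If $\int_1^\infty\varphi(t)^{1/2}t^{-3/2}dt=\infty$, then $e_1$ is hidden for $\mathcal S_\varphi$.*

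*Proof.* Fix a smooth $\alpha:[0,\infty)\to[0,\infty)$ such that:

- $|\alpha'|\le1$, $\alpha(t)=t$ on $[0,1]$, and $\alpha=0$ on $[3,\infty)$;
- $\alpha\ge1$ on $(1,\sqrt2)$, and $\alpha''\ge0$ outside this interval.

One obtains $\alpha$ by rounding the corners of $\max\{0,\min\{t,2.6-t\}\}$ at $1.3$ and $2.6$. Let $a:=1+\max|\alpha''|$. For large $j$, we have $\varphi(2^j)>0$, and we put
$$\varphi_j:=\min\{\varphi(2^j),2^j\},\qquad s_j:=\Big(\frac a{2^j\varphi_j}\Big)^{1/2},\qquad\theta_j:=\frac{2^{-j}}{s_j}=\Big(\frac{\varphi_j}{a2^j}\Big)^{1/2}\le1.$$
The hypothesis gives $\sum(2^{-j}\varphi(2^j))^{1/2}=\infty$, so $\sum\theta_j=\infty$. Also $s_{j+1}\le s_j/\sqrt2$. Hence the intervals $(s_j,\sqrt2s_j)$ are pairwise disjoint, and
$$\sum_j\alpha(s/s_j)\le\frac3{1-2^{-1/2}}<11\qquad(s\ge0).\tag{3.2}$$

Given $k$, choose a finite set $J$ of indices with
$$3s_j\le\tfrac14,\quad2^{-j}\le\tfrac14\quad(j\in J),\qquad8k\le\sum_{j\in J}\theta_j\le9k.$$
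Choose $\eta\in(0,\frac14]$ with $\eta\varphi_j\le1$ for $j\in J$. Let $\chi$ be a smooth function on $[0,\infty)$ with $\chi=0$ on $[1,\infty)$, $0\le\chi''\le1$, and $\chi''=1$ on $[0,1-\eta]$. Integration gives
$$0\le\chi\le\tfrac12,\qquad-1\le\chi'\le0,\qquad\chi\ge\tfrac18\text{ on }[0,\tfrac14],\qquad\chi\le\eta\text{ on }[1-\eta,\infty).$$

For $s,z\ge0$, define
$$\Phi(s,z):=12z+\sum_{j\in J}2^{-j}\alpha(s/s_j)\chi(2^jz).$$
By (3.2), $1\le\Phi_z\le12$. Further, $\Phi_{zz}\ge0$ and $|\Phi_s|\le5k$. Finally, $\Phi_s=0$ if $s\ge\frac14$ or $z\ge\frac14$.

Let $\rho_k:=\frac18\min_{j\in J}\min\{s_j,2^{-j}\}$. Given $\sigma>0$, take $0<\delta\le\min\{\rho_k,\sigma/k\}$ and set
$$v(x):=\Phi(s,z)-12\delta,\qquad s=\ell_\delta(x_1),\quad z=\sqrt{x_2^2+\delta^2}.$$
We check the hypotheses of Lemma 3.1 with $\Pi x=(x_1,x_2)$ and $L=17$.

We have $v(0)=0$ and $\|\nabla v\|\le12+5k$. The gradient vanishes when $\Pi x=0$. If $\|\Pi x\|\ge1$, then $|x_1|\ge\frac12$ or $|x_2|\ge\frac12$, so $\partial v/\partial x_1=0$ and $\|\nabla v\|\le12$. This proves (ii).

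If $\|x\|\le\rho_k$, then $s\le s_j$ and $2^jz\le\frac14$ for all $j\in J$. Therefore
$$v(x)\ge\frac s8\sum_{j\in J}\theta_j\ge ks\ge kx_1-\sigma,$$
which proves (iii).

It remains to check the Hessian. Write $v_{ii}$ for its diagonal entries, which vanish for $i\ge3$. With $z':=x_2/z$, we have
$$v_{22}=z'^2\Phi_{zz}+(1-z'^2)\frac{\Phi_z}z\ge\min\Big\{\Phi_{zz},\frac1z\Big\}\ge0.\tag{3.3}$$
If $x_1\le3\delta/2$, then $\Phi$ is affine and nondecreasing in $s$ on the relevant range, so $v_{11}\ge0$. Otherwise,
$$v_{11}=\sum_{j\in J}\frac{\varphi_j}a\,\alpha''(s/s_j)\chi(2^jz).$$
At most one term is negative. If the $j$th term is negative, then $s\in(s_j,\sqrt2s_j)$ and $v_{11}\ge-\varphi_j\chi(2^jz)$. There are two cases.

- If $2^jz\ge1-\eta$, then $v_{11}\ge-\eta\varphi_j\ge-1$.
- If $2^jz<1-\eta$, then $\Phi_{zz}\ge2^j\alpha(s/s_j)\ge2^j$ and $1/z\ge2^j$. By (3.3), $v_{22}\ge2^j$. Hence $v_{11}\ge-\varphi_j\ge-\varphi(v_{22})$.

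Since $\lambda^+(\nabla^2v+I)\ge v_{22}$, we obtain $\nabla^2v+I\in\mathcal S_\varphi$ in all cases. This proves (i). □

For cones, we determine the exact set of directions in which (2.1) is always valid.

**Theorem 3.3.** (Conic Relaxations) *Let the relaxation $\mathcal C$ be a cone, and let $D:=D(\mathcal C)$. Consider the families satisfying (A1$_{\mathcal C}$) and (A2)–(A4).*

(i) *Every unit vector orthogonal to $D$ is hidden. Formula (2.1) holds in the direction $d$, at every point and for every family with smooth scenarios, if and only if $d\in\operatorname{span}D$.*

(ii) *Formula (2.1) holds in the direction $d$, at every point and for every family, if and only if $d\in D$. If $\mathcal C\ne\mathcal P$, then (2.2) fails at $0$ for a family whose scenarios are smooth away from $0$ and equal to $\|\cdot\|$ near $0$.*

*Proof.* The two "if" statements are contained in Theorem 2.1.

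For a unit vector $\omega$, let $P_\omega:=I-\omega\omega^T$. If $\omega\notin D$, choose $B\in\mathcal C$ with $\langle B\omega,\omega\rangle<0$. A Schur complement shows that $P_\omega-tB$ is positive definite for small $t>0$. Hence $P_\omega\in\operatorname{int}\mathcal C$. Consequently, for every compact set $Z$ of unit vectors disjoint from $D$, there is $\eta>0$ such that
$$P_\omega-\eta I\in\mathcal C\qquad(\omega\in Z).\tag{3.4}$$
Below, $\omega:=x/\|x\|$, so that the Hessian of the norm at $x\ne0$ is $P_\omega/\|x\|$.

(i) Let $p$ be a unit vector orthogonal to $D$, and fix $k$. Take $\eta$ as in (3.4) for $Z:=\{\omega\mid\langle p,\omega\rangle\ge1/(2k)\}$. For $0\le\tau\le k$, define
$$H(x,\tau):=\|x\|\,\mu(\tau\langle p,\omega\rangle),\qquad H(0,\tau):=0.$$
Every tangent line $t\mapsto a_1t+a_0$ of $\mu$ has $a_0,a_1\in[0,1]$. The function $H(\cdot,\tau)$ is the supremum of the corresponding functions $a_1\tau\langle p,\cdot\rangle+a_0\|\cdot\|$. It is thus convex and $(k+1)$-Lipschitz. It also satisfies $H(x,\tau)\ge\max\{\|x\|,\tau\langle p,x\rangle\}$.

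Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,\frac12]$ and $\zeta=1$ on $[1,\infty)$. For $\gamma\in(0,1]$, put
$$\tau(x):=k\,\zeta(-\gamma\log\|x\|),\qquad V(x):=\|x\|+H(x,\tau(x)),\qquad V(0):=0.$$
Let $c$ denote constants independent of $\gamma$ and $x$. We have $\|\nabla\tau\|\le c\gamma/\|x\|$ and $\|\nabla^2\tau\|\le c\gamma/\|x\|^2$. By homogeneity, $|H_\tau|+|H_{\tau\tau}|\le c\|x\|$ and $\|\nabla_xH_\tau\|\le c$. The chain rule and $\nabla_x^2H\succeq0$ therefore give
$$\nabla^2V(x)\succeq\frac{P_\omega-c\gamma I}{\|x\|},\qquad\|\nabla V(x)\|\le k+2+c\gamma.$$

Choose $\gamma$ with $c\gamma\le\min\{\eta,1\}$. If $\omega\in Z$, then $\nabla^2V(x)\in\mathcal C$ by (3.4). If $\omega\notin Z$ or $\|x\|\ge1$, then $V=2\|\cdot\|$ near $x$. On $B(0;e^{-1/\gamma})$, we have $\tau=k$, so $V$ is convex and $V\ge k\langle p,\cdot\rangle$ there. By Lemma 3.2, $p$ is hidden. If $d\notin\operatorname{span}D$, we can choose $p$ with $\langle p,d\rangle>0$, and then (2.1) fails.

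(ii) Let $d\notin D$ be a unit vector. Such a vector exists exactly when $\mathcal C\ne\mathcal P$. Since $D$ is closed, $d$ has a compact neighborhood $Z$ in the unit sphere that is disjoint from $D$.

Choose a positively homogeneous $g\ge0$, smooth away from $0$, with $g(d)=1$ and $g(x)=0$ for $\omega\notin Z$. Choose a smooth $\vartheta:(0,\infty)\to[0,1]$ with compact support and $\vartheta(1)=1$. The function $G(y):=g(y)\vartheta(\|y\|)$ is smooth and compactly supported in $\mathbb R^n\setminus\{0\}$. With $U=[0,1]$, define
$$f(x,\xi):=\|x\|+\varepsilon\xi G(x/\xi)\quad(\xi>0),\qquad f(x,0):=\|x\|.\tag{3.5}$$

For $x\ne0$, $\xi>0$ and $y=x/\xi$, the Hessian is $\|x\|^{-1}\big(P_\omega+\varepsilon\|y\|\nabla^2G(y)\big)$. By (3.4), it lies in $\mathcal C$ for all such $x,\xi$ when $\varepsilon>0$ is small. Each scenario equals $\|\cdot\|$ near $0$, so (A1$_{\mathcal C}$) holds. The function $f$ is continuous and uniformly Lipschitz in $x$. For fixed $x$, the map $\xi\mapsto\nabla G(x/\xi)$ is continuous and vanishes for small $\xi$. Thus (A2)–(A4) hold.

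Taking $\xi=\|x\|$ shows that $F=h:=\|\cdot\|+\varepsilon g$ on the closed unit ball. Hence $F'(0;d)=1+\varepsilon$, whereas $f'_x(0,\xi;d)=1$ for all $\xi$. So (2.1) fails.

Since $\nabla^2g(\omega)\omega=0$, we have $\nabla^2g(\omega)\succeq-cP_\omega$ on the unit sphere. For small $\varepsilon$, the function $h$ is therefore convex along all lines missing $0$, and hence convex by continuity. The vector $q:=\nabla h(d)$ satisfies $\langle q,\cdot\rangle\le h$ and $\langle q,d\rangle=1+\varepsilon$. Thus $q\in\partial F(0)$ and $\|q\|>1$, while the right side of (2.2) is the closed unit ball. □

The set $\mathcal S_\varphi$ contains the cone $\{B\mid B_{ii}\ge0\text{ for all }i\}\ne\mathcal P$. Theorem 3.3(ii) thus gives the entry "never" in the table of Section 1, and all entries are now proved.

**Remark 3.1.** In all the counterexamples, the scenarios are Clarke regular and $\partial F(0)$ is too large. So (2.2) also fails for the limiting and Clarke subdifferentials. In particular, tangential convexity together with (A2)–(A4) does not imply the maximum rule, contrary to [10, Corollary 1].

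The proof of [14, Lemma 2.1] does not use near convexity, so it must contain a gap. It extracts from a bounded double sequence a subarray with a double limit, which is not always possible: consider the indicator of $\{i<j\}$. The conclusion of that lemma is nevertheless correct, by the case $\mathcal C=\mathcal P$ of Theorem 2.1.

**Example 3.1.** For $\kappa>0$, let $\varphi(t):=t/\log^\kappa(e^\kappa+t)$, which is nondecreasing. Under the bound $\lambda_{\min}\ge-\varphi(\lambda^+)$, the maximum rule is always valid if and only if $\kappa>1$. Under the same bound on the diagonal entries alone, it is always valid for smooth scenarios if and only if $\kappa>2$.

Among cones, separate convexity suffices for smooth scenarios but not for Lipschitz ones. Subharmonicity, plurisubharmonicity, and the bound $\lambda_{\min}\ge-\varepsilon\lambda^+$ with any $\varepsilon>0$ all have $D=\{0\}$. They do not suffice even for smooth scenarios.

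## 4. Application to Strictly Robust Counterpart Problems

Let $U_0,\dots,U_m$ be nonempty compact metric spaces, and let $f_i:\Omega\times U_i\to\mathbb R$. Consider the problem
$$\min_{x\in\Omega}\ \max_{\xi_0\in U_0}f_0(x,\xi_0)\quad\text{subject to}\quad f_i(x,\xi_i)\le0\ \text{ for all }\xi_i\in U_i,\ i=1,\dots,m.\tag{RC}$$
Let $F_i$ and $\widehat U_i$ denote the maximum function and the active set of $f_i$. The *Fritz John rule* holds at a feasible point $\bar x$ if there are $\lambda_0,\dots,\lambda_m\ge0$, with sum $1$, such that
$$0\in\sum_{i=0}^m\lambda_i\operatorname{co}\bigcup_{\xi_i\in\widehat U_i(\bar x)}\partial_xf_i(\bar x,\xi_i),\qquad\lambda_iF_i(\bar x)=0\quad(i=1,\dots,m).\tag{4.1}$$

**Theorem 4.1.** (i) *Suppose that $f_0,\dots,f_m$ satisfy (A1$_{\mathcal C}$), (A2), (A3) and the same one of conditions (a)–(c) of Theorem 2.1. Then (4.1) holds at every local solution $\bar x$ of* (RC). *Moreover, $\lambda_0>0$ if some $d$ satisfies $f'_{i,x}(\bar x,\xi_i;d)<0$ whenever $i\ge1$ and $f_i(\bar x,\xi_i)=0$.*

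(ii) *Suppose that the condition in an entry of the table in Section 1 fails. Then there is an unconstrained problem* (RC) *on $\mathbb R^n$ whose unique global solution violates (4.1). Its data satisfy (A1$_{\mathcal C}$) and (A2)–(A4), with scenarios of the kind specified by that entry.*

*Proof.* (i) Join $f_0-F_0(\bar x),f_1,\dots,f_m$ into one family, indexed by the disjoint union of the sets $U_i$. Its maximum function has the local minimum value $0$ at $\bar x$, so $0$ belongs to its subdifferential there. Apply (2.2) and group the active scenarios by $i$. This gives (4.1). If $\lambda_0=0$, taking the scalar product of (4.1) with the given $d$ yields $0<0$.

(ii) By Section 3, either some unit vector $p$ is hidden, or the entry concerns Lipschitz scenarios and a family of the form (3.5) is available.

In the first case, take $f$ as in Definition 3.1 and put $f_0(x,\xi):=f(x,\xi)-\frac12\langle p,x\rangle$. By (3.1),
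$$F_0(x)\ge\tfrac12|\langle p,x\rangle|+\|x\|^2,\qquad F_0(0)=0.$$
So $0$ is the unique global solution. However, every scenario has gradient $-p/2$ there.

In the second case, take $q$ as in the proof of Theorem 3.3(ii), and put
$$f_0(x,\xi):=f(x,\xi)-\langle q,x\rangle+(1+\|q\|)\|x\|^2.$$
We have $F\ge\langle q,\cdot\rangle$ on the closed unit ball and $F\ge0$ everywhere. Hence $F_0(x)\ge\|x\|^2$ and $F_0(0)=0$. The subdifferential of each scenario at $0$ is the closed unit ball centered at $-q$. It does not contain $0$, since $\|q\|>1$. □

## 5. Conclusions

For rotation-invariant, coordinatewise and conic relaxations of convexity, we determined exactly when the maximum rule and the robust Fritz John rule remain valid under (A2)–(A4). The results concern points near which the data are finite and uniformly Lipschitz, and the optimality conditions are necessary conditions only.

We have not classified arbitrary relaxations. A natural next case is the bound $\langle Bd,d\rangle\ge-\varphi(\lambda^+(B))$ for $d$ in a prescribed compact set of unit vectors. The whole sphere and an orthonormal basis give different thresholds, and it would be of interest to know how the threshold depends on the geometry of this set.
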